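# Multidimensional Screening with Unevenly Precise Gaussian Beliefs: Shortest Paths and the Limits of Pure Bundling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frick, Iijima and Ishii (2026) show that pure bundling approaches the first-best revenue as fast as any mechanism when a seller learns about a fixed set of goods at the same rate in every direction. We remove both restrictions, for additive values and Gaussian beliefs. We assume only that the goods' coefficients of variation vanish uniformly and that the grand bundle's obeys a mild lower bound. The optimal revenue gap to the first-best is then asymptotic to the length of a shortest path from the grand bundle to the empty bundle, and menus with $k$ entries correspond to paths with $k$ steps. Bundling can lose an arbitrarily large factor, and we find its exact worst case. For a fixed number $d\ge2$ of goods with comparable means, $d$ lotteries always achieve the optimal rate, while $d-1$ lotteries, or all deterministic mechanisms, can lose an arbitrarily large factor. For any number of independent goods, nested bundling achieves the optimal rate. In these two cases we give the rate in closed form and characterize when pure bundling attains it.

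## 1 Introduction

Optimal mechanisms for selling several goods are hard to describe and may need infinitely many lotteries (Daskalakis, Deckelbaum and Tzamos, 2017). Frick, Iijima and Ishii (2026), henceforth FII, find that this complexity has almost no value to a well-informed seller. With $n$ independent signals about the buyer, optimal mechanisms and pure bundling both fall short of the first-best by about $\sqrt{\ln n}$ posterior standard deviations of the grand bundle's value.

In their model the set of goods is fixed, and the posterior is approximately Gaussian with a fixed covariance matrix divided by $n$. Every combination of goods is therefore known to the same order of precision. This need not hold when a seller combines data sets of very different sizes, or when her catalog is large and its goods differ widely in value.

We ask how far the optimality of bundling extends, and what the best possible rate is beyond that point. We consider additive values and a Gaussian belief $\mathcal N(\mu,\Sigma)$, and let the mean, the covariance matrix and the number of goods all vary. Let $\lambda$ be the standard deviation of the grand bundle's value. Measure precision by the logarithm of mean over standard deviation. Write $\underline T$ for the precision of the worst-known good and $\overline T$ for that of the grand bundle. All our results assume $\underline T\to\infty$ and $\ln\overline T=o(\underline T)$. In FII, both $\underline T$ and $\overline T$ are asymptotic to $\frac12\ln n$.

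Our main result (Theorem 1) is a lower bound on the revenue gap of every mechanism, together with a menu that attains it asymptotically. Consider a sequence of lotteries leading from the grand bundle to the empty bundle. Each step costs the standard deviation of the change in value, times a weight that grows with the total surplus withheld after the step. The optimal gap is asymptotic to the cost of the cheapest such path. Restricting the seller to $k$ menu entries amounts to restricting the path to $k$ steps. Pure bundling is the path with one step.

It follows that, asymptotically, $k$ entries lose a factor of at most $(\overline T/\underline T)^{1/(2k)}$, whatever the number of goods. Theorem 2 shows that this bound is attained for $k=1$ and is tight up to a factor $k+1$ in general. Thus bundling achieves the optimal rate whenever $\overline T/\underline T\to1$, and no larger limit of this ratio guarantees it.

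Theorem 3 solves the path problem in two cases. With a fixed number $d$ of goods whose means stay bounded away from zero and infinity, $d$ lotteries suffice, while deterministic menus do no better than pure bundling. With independent goods, it suffices to offer nested bundles ordered by variance-to-mean ratios. In both cases the rate is obtained by ironing the distribution of variance across levels of precision.

The lower bound rests on two ideas. First, we sort the entries of an arbitrary menu by the surplus they withhold, and use convex duality to extract one lottery at each level. Second, we smooth the buyer's utility by taking quantiles rather than expectations. This preserves convexity and gives error terms that do not depend on the number of goods.

### 1.1 Related Literature

The closest work is FII. We adopt their convergence rate criterion and their split of losses into intensive and extensive margins. Their Gaussian estimate (Proposition A.2 in the arXiv version) is uniform over compact sets of means and of rescaled positive definite covariance matrices. Our results cover beliefs that leave every such set. There, their relaxation to one-dimensional type spaces is no longer tight (Section 4.3).

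Schmalensee (1984) compares simple bundling strategies under Gaussian demand. Armstrong (1999) and Bakos and Brynjolfsson (1999) show that simple tariffs extract almost all surplus from many independent goods. We study the loss that remains and compare it with that of all mechanisms.

Haghpanah and Hartline (2021) and Yang (2025, 2026) give conditions for exact optimality of pure or nested bundling. Pernoud and Yang (2026) characterize optimal mechanisms when types lie on a line, and find tiers ordered by weighted variance-to-mean ratios. Our types can have full dimension, and optimality is asymptotic. Menu size as a measure of complexity is due to Hart and Nisan (2019), who study ratios of revenues rather than of losses.

Several ingredients are borrowed. Pricing each step separately follows the demand profile method of Wilson (1993). Adding incentive constraints along chains goes back to Rochet (1987). Convexity of quantiles comes from Prékopa (1973). The formula in Theorem 3 has the same form as that for the maximum of the generalized random energy model (Derrida, 1985; Bovier and Kurkova, 2004), though we use no result from that literature.

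## 2 Setting

A seller offers goods $g=1,\dots,d$ to one buyer with additive values $\theta\in\mathbb R^d$. Her belief is $\mathcal N(\mu,\Sigma)$, with $\mu\in\mathbb R^d_{++}$ and $\Sigma$ positive semidefinite. For instance, it may be her posterior from a Gaussian prior and linear Gaussian signals. Let $\sigma_g$ be the standard deviation of $\theta_g$, and write
$$\sigma(y):=\sqrt{y\cdot\Sigma y},\qquad m:=\mu\cdot\mathbf 1,\qquad \lambda:=\sigma(\mathbf 1).$$
We assume $\lambda>0$.

A mechanism measurably assigns to each type a lottery $q(\theta)\in[0,1]^d$, described by its marginal probabilities, and a payment $p(\theta)$. It must be incentive compatible and individually rational. Its **menu** consists of all pairs $(q(\theta),p(\theta))$ and the outside option $(\mathbf 0,0)$. Its **size** is the number of entries other than the outside option. Its **gap** is $m-\mathbb E[p(\theta)]$.

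Let $\Delta_k$ be the infimum of the gap over mechanisms of size at most $k$, and let $\Delta^{\rm SB}=\Delta_\infty$ be the infimum over all mechanisms. Define $\Delta^{\rm bd}$, $\Delta^{\rm mix}$ and $\Delta^{\rm nest}$ likewise for pure bundling, deterministic mechanisms, and menus of nested deterministic bundles.

Set
$$\underline T:=\min_g\ln\frac{\mu_g}{\sigma_g},\qquad \overline T:=\ln\frac m\lambda .$$
By the triangle inequality,
$$\sigma(r)\le e^{-\underline T}\,\mu\cdot r\quad\text{for all } r\ge \mathbf 0. \tag{1}$$
In particular, $\overline T\ge\underline T$. We study sequences $(d_n,\mu_n,\Sigma_n)$ and suppress the index $n$. We write $x\sim y$ if $x/y\to1$.

**Assumption 1.** As $n\to\infty$, we have $\underline T\to\infty$ and $\ln\overline T=o(\underline T)$.

For example, the assumption holds if $\sigma_g/\mu_g\le n^{-1/2}$ for all $g$ and $m/\lambda\le\exp(n^{o(1)})$. As in FII's Gaussian environment, the first-best benchmark is $m$. Withholding goods of negative value would raise it by at most $\lambda$ for large $n$ (see (7)), which affects none of our results.

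## 3 Main Result

### 3.1 Optimal Convergence Rate

We describe a lottery $q$ by the part it withholds, $r=\mathbf 1-q$. The **level** of $r\in[0,1]^d$ is
$$L(r):=\max\Big\{\underline T,\ \ln\frac{\mu\cdot r}{\lambda}\Big\}\in[\underline T,\overline T].$$
A **path** with $k$ steps is a sequence $r_0=\mathbf 0,r_1,\dots,r_k=\mathbf 1$ in $[0,1]^d$. It need not be monotone. Its **length** is
$$\sum_{i=1}^k\sqrt{2L(r_i)}\;\sigma(r_i-r_{i-1}).$$
Let $\Gamma_k$ be the infimum of the length over paths with at most $k$ steps, and let $\Gamma=\Gamma_\infty$ be the infimum over all finite paths. The triangle inequality gives
$$\lambda\sqrt{2\underline T}\le\Gamma\le\Gamma_k\le\Gamma_1=\lambda\sqrt{2\overline T}. \tag{2}$$

**Theorem 1.** *Under Assumption 1, $\Delta_k/\Gamma_k\to1$ uniformly over $k\in\{1,2,\dots,\infty\}$. Moreover, pure bundling attains the one-step length. Thus*
$$\Delta^{\rm SB}\sim\Gamma\qquad\text{and}\qquad\Delta^{\rm bd}\sim\lambda\sqrt{2\overline T}.$$

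If $\overline T\sim\underline T$, all weights are asymptotically equal and the direct step is shortest. This recovers FII's rates for bundling and the second-best in their Gaussian environment. Otherwise, it can pay to remove some variance early, while little surplus is withheld and the weight is low.

**Remark 1 (Computation).** Up to a factor $\sqrt{1+1/\underline T}$, the length $\Gamma$ is the value of the convex program
$$\min\sum_{j=\lceil\underline T\rceil}^{\lceil\overline T\rceil}\sqrt{2j}\,\sigma(r_j-r_{j-1})\quad\text{subject to}\quad r_j\in[0,1]^d,\ \ \mu\cdot r_j\le\lambda e^j,$$
with initial point $\mathbf 0$ and final point $\mathbf 1$. This follows from Lemma A.1 with $\psi=\lceil\cdot\rceil$, repeating points at unused levels. Appendix A.3 turns a solution into a menu.

### 3.2 The Cost of Bundling and of Small Menus

Rounding levels up to a geometric grid yields a guarantee for every menu size.

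**Corollary 1.** *Under Assumption 1, uniformly over finite $k$,*
$$\Delta_k\le(1+o(1))\,\big(\overline T/\underline T\big)^{1/(2k)}\,\Delta^{\rm SB}.$$
*The bound for $k=1$ also holds for $\Delta^{\rm bd}$.*

The next result shows how little this can be improved.

**Theorem 2.** *Fix $\rho>1$. There are sequences of beliefs with a fixed mean and positive definite covariance, satisfying Assumption 1 and $\overline T/\underline T\to\rho$, of each of the following kinds.*

1. *With two goods, both $\Delta^{\rm bd}/\Delta^{\rm SB}$ and $\Delta^{\rm mix}/\Delta^{\rm SB}$ converge to $\sqrt\rho$.*
2. *For any given $k\ge1$, with $k+1$ goods, $\liminf\Delta_k/\Delta^{\rm SB}\ge\rho^{1/(2k)}/(k+1)$.*

**Example 1 (Two data sources).** The seller has a flat prior and two samples with independent standard normal noise. One has $n$ observations of $\theta_1$. The other has $n^\rho$ observations of $(1-\eta)\theta_1+\theta_2$, the value of an almost complete bundle. Let $\eta=c\,n^{(1-\rho)/2}$, where $c>0$ and $c^2(\rho-1)>1$, and hold the posterior mean fixed in $\mathbb R^2_{++}$. Appendix A.5 shows that
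$$\Delta^{\rm SB}\sim\big(c+\sqrt{\rho-1}\big)\sqrt{\frac{\ln n}{n^\rho}},\qquad \Delta^{\rm bd}\sim\Delta^{\rm mix}\sim\sqrt{\rho(1+c^2)}\,\sqrt{\frac{\ln n}{n^\rho}}. \tag{3}$$

When $c$ is large, most of the uncertainty about the grand bundle comes from a tiny fraction $\eta$ of good 1. Under bundling, overestimating this fraction puts the whole sale at risk. A lottery that omits it lets the seller keep almost all of the revenue in that event. Omitting an entire good is too costly to serve the same purpose. ▲

## 4 Main Ideas behind Theorem 1

This section is an outline. The complete proof is in Appendices A.1–A.3.

### 4.1 From Paths to Menus

Given a path, offer the lotteries $\mathbf 1-r_i$. Price the $i$th step $t_i$ standard deviations below its mean value. The loss on the intensive margin is then $\sum_it_i\sigma(r_i-r_{i-1})$.

The buyer chooses entry $i$ with probability at most $e^{-t_i^2/2}$, and this costs the seller at most $\mu\cdot r_i$. The extensive margin is therefore negligible once $t_i$ slightly exceeds $\sqrt{2L(r_i)}$. Entries that withhold little may be chosen relatively often, so they need smaller discounts.

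### 4.2 From Menus to Paths

Now take any mechanism with a small gap. Let $U_j$ be the buyer's utility if he may only choose entries with $\mu\cdot r\le\lambda e^j$. The remaining entries are chosen with probability at most about $e^{-j}$.

Suppose for a moment that they are never chosen within distance $\sqrt{2j}$ of the mean, in standardized coordinates. Any affine minorant of $U_{j+1}$ then lies below $U_j$ on that ball. Convex duality turns it into a global affine minorant of $U_j$, whose value at the mean is higher by $\sqrt{2j}$ times the change in slope. Starting from the outside option and moving down the levels, the slopes trace out a path. Its length bounds the buyer's rent from below.

The difficulty is that a set of small probability need not avoid the ball. In high dimension it can contain the entire ball. We therefore replace $U_j(x)$ by a quantile of $U_j(x+X)$, where $X$ is standard normal. This function is convex, and a rare event can be absorbed by changing the quantile slightly, however large the utility on that event.

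### 4.3 Why One-Dimensional Relaxations Do Not Suffice

FII bound the optimal revenue by telling the seller which line in direction $\Sigma\mathbf 1$ contains the buyer's type. Her conditional covariance is then $\Sigma\mathbf 1\mathbf 1^\top\Sigma/\lambda^2$. In Example 1, its only nonzero eigenvalue is of order $1/n$. On typical lines, Theorem 3 below gives a gap asymptotic to $\sqrt{1+c^2}\sqrt{\ln n/n^\rho}$. This coefficient is strictly smaller than the true one in (3). Incentive constraints across lines thus matter to first order.

## 5 Analysis of Fixed Catalogs and Independent Goods

In two cases the grand bundle splits as $\mathbf 1=\sum_ly_l$ into components with uncorrelated values $y_l\cdot\theta$, each of which has a natural level $\tau_l$.

- **Fixed catalog.** The number $d$ is fixed and $\mu$ stays in a compact subset of $\mathbb R^d_{++}$. Take orthonormal eigenvectors $e_l$ of $\Sigma$ with eigenvalues $s_l^2$. Set $y_l=(\mathbf 1\cdot e_l)e_l$ and $\tau_l=\ln(1/s_l)$.
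- **Independent goods.** The matrix $\Sigma$ is diagonal, while $d$ and $\mu$ may vary. Let $y_g$ be the $g$th unit vector, and set $\tau_g=\ln(\lambda\mu_g/\sigma_g^2)$.

In both cases, truncate each $\tau_l$ (which may be infinite) to the interval $[\underline T,\overline T]$. Let
$$V(T):=\frac1{\lambda^2}\sum_{l:\,\tau_l\le T}\sigma(y_l)^2$$
be the share of the grand bundle's variance that comes from levels up to $T$. Let $\hat V$ be the least concave majorant of $V$ on $[0,\overline T]$.

**Theorem 3.** *Under Assumption 1, in both cases,*
$$\Delta^{\rm SB}\sim\mathcal G:=\lambda\int_0^{\overline T}\sqrt{2\hat V'(T)}\,dT. \tag{4}$$

1. *With a fixed catalog, $\Delta_d\sim\Delta^{\rm SB}$ and $\Delta^{\rm mix}\sim\Delta^{\rm bd}$.*
2. *With independent goods, $\Delta^{\rm nest}\sim\Delta^{\rm SB}$. It suffices to offer bundles that drop goods in decreasing order of $\sigma_g^2/\mu_g$.*

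By Theorem 2, the menu size $d$ in part 1 cannot be lowered, even at the cost of a constant factor. Formula (4) also settles when bundling achieves the optimal rate.

**Corollary 2.** *Under the conditions of Theorem 3, let $\kappa:=\max_{0\le T\le\overline T}\big(V(T)-T/\overline T\big)$. Then*
$$1-\kappa-o(1)\le\frac{\Delta^{\rm SB}}{\Delta^{\rm bd}}\le\sqrt{1-\kappa^2}+o(1).$$
*In particular, $\Delta^{\rm bd}\sim\Delta^{\rm SB}$ if and only if $\kappa\to0$.*

Bundling can fail even when all goods are independent and known with the same relative precision.

**Example 2 (A long-tailed catalog).** There are $d=\lceil n^\gamma\rceil$ independent goods, with $\mu_g=g^{-\alpha}$ and $\sigma_g=\mu_g/\sqrt n$, where $\gamma>0$ and $\alpha\ge0$. Before truncation, $\tau_g=\ln(n\lambda g^\alpha)$.

Suppose $\frac12<\alpha<1$. The first $\lceil\ln n\rceil$ goods carry almost all the variance and have levels asymptotic to $\frac12\ln n$. So $\Delta^{\rm SB}\sim\lambda\sqrt{\ln n}$. The tail carries most of the value, and $\overline T\sim(\frac12+\gamma(1-\alpha))\ln n$. Hence
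$$\Delta^{\rm bd}/\Delta^{\rm SB}\to\sqrt{1+2\gamma(1-\alpha)}.$$

For all other $\alpha$, the ratio tends to one. If $\alpha\ge1$, then $\overline T\sim\underline T$. If $\alpha<\frac12$, goods $g\ge d/\ln n$ carry almost all the variance and have levels asymptotic to $\overline T$. If $\alpha=\frac12$, goods $g\le d^s$ carry a share $s+o(1)$, and the last of them has $\tau_g/\overline T\to(1+\gamma s)/(1+\gamma)\ge s$. ▲

## 6 Discussion

Within the Gaussian environment, the case for pure bundling depends on how evenly precise the seller's information is. When precision is uneven, screening can reduce the revenue gap to first order. The problem nevertheless stays tractable, since one chain of lotteries, found by a convex program, achieves the optimal rate.

Our results concern exactly Gaussian beliefs and the revenue conditional on such a belief. FII reach general signal distributions through the Bernstein–von Mises theorem. We have not shown that this reduction survives when the dimension grows or the covariance degenerates. We also leave production costs and non-additive values open.

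## A Appendix: Main Proofs

Throughout, Assumption 1 holds and $n$ is sufficiently large. Thresholds for $n$ and error terms never depend on the mechanism, the path or the menu size. By (2), $\lambda=o(\Gamma)$.

We use the bound $\mathbb P(Z>t)\le e^{-t^2/2}$ for standard normal $Z$ and $t\ge0$, and two further standard facts.

- **(P)** If $f(x,y)\ge0$ is log-concave, then so is $x\mapsto\int f(x,y)\,dy$ (Prékopa, 1973).
- **(V)** If $X$ is a standard normal vector and $U$ is $\ell$-Lipschitz, then $\operatorname{Var}U(X)\le\ell^2$. This follows from the Gaussian Poincaré inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3). By Cantelli's inequality, $\mathbb P(U(X)\le\mathbb EU(X)+\ell)\ge\frac12$.

### A.1 Preliminaries

Let $\psi$ be a nondecreasing function on $[\underline T,\overline T]$ with $\psi(T)\ge T$. The *$\psi$-length* of a path is its length with $L$ replaced by $\psi\circ L$. It is at least the length.

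**Lemma A.1.** *Intermediate points can be deleted from any path, without increasing its $\psi$-length, so that $\psi(L(r_i))$ is strictly increasing in $i\ge1$. Then $L(r_i)$ is strictly increasing as well.*

*Proof.* Let $i_0=0$. Given $i_h$, let $i_{h+1}$ be the last index that minimizes $\psi(L(r_i))$ over $i>i_h$. Continue until the end of the path, and keep only these points. The successive minima strictly increase. Each new step has a weight no larger than that of any step it replaces, so the triangle inequality gives the claim. ∎

**Lemma A.2.** *For any path with $k$ steps and any $t_1,\dots,t_k\ge0$, some mechanism of size at most $k$ has gap at most*
$$\sum_{i=1}^k\Big[t_i\,\sigma(r_i-r_{i-1})+e^{-t_i^2/2}\,\mu\cdot r_i\Big].$$
*If $k=1$, this mechanism is pure bundling.*

*Proof.* For $i=0,\dots,k$, offer $\mathbf 1-r_i$ at price
$$p_i=\mu\cdot(\mathbf 1-r_i)-\sum_{h>i}t_h\sigma(r_h-r_{h-1}).$$
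Entry $k$ is the outside option. Break ties toward the smallest index. A buyer who chooses $i\ge1$ strictly prefers it to $i-1$, so
$$(\theta-\mu)\cdot(r_i-r_{i-1})<-t_i\sigma(r_i-r_{i-1}).$$
This has probability at most $e^{-t_i^2/2}$. Since $p_0-p_i\le\mu\cdot r_i$, revenue is at least $p_0-\sum_ie^{-t_i^2/2}\mu\cdot r_i$. ∎

### A.2 A Lower Bound for All Mechanisms

Define
$$J:=\lceil\overline T\rceil,\qquad j_0:=\lfloor\underline T-\ln\overline T\rfloor,\qquad c_0:=\sqrt{2\ln(8J)},\qquad b_j:=\sqrt{2j-2\ln(8J^2)}-c_0 .$$
Since $j_0\sim\underline T$ and $\ln J=o(\underline T)$, we have, uniformly over $j\ge j_0$,
$$b_j\ge(1-o(1))\sqrt{2\max\{\underline T,j+1\}}>0. \tag{5}$$

For a mechanism with menu $M$, let
$$M_j:=\{(q,p)\in M:\ \mu\cdot(\mathbf 1-q)\le\lambda e^j\},$$
and let $Q_j$ be the closed convex hull of the lotteries in $M_j$. Note that $M_J=M$.

**Proposition A.1.** *Suppose a mechanism has gap $D\le\lambda\sqrt{2\overline T}$. Then $M_{j_0}\ne\emptyset$, and there are $q_j\in Q_j$ for $j_0\le j\le J$ such that $q_J=\mathbf 0$, $q_j=q_{j+1}$ whenever $M_j=M_{j+1}$, and*
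$$D\ge\sum_{j=j_0}^{J-1}b_j\,\sigma(q_j-q_{j+1})-3\lambda. \tag{6}$$

*Proof.* **Step 1: Entries that withhold much are rarely chosen.** Let $u\ge0$ be the buyer's utility and $r(\theta)=\mathbf 1-q(\theta)$. Then $D=\mathbb E[u]+\mathbb E[\theta\cdot r(\theta)]$. For every $r\in[0,1]^d$,
$$\theta\cdot r\ge\tfrac12\mu\cdot r-\sum_g(\mu_g/2-\theta_g)_+.$$
Using $\mathbb E(Z-t)_+\le e^{-t^2/2}$ for $t\ge0$, and $\overline T=e^{o(\underline T)}$, we get
$$\sum_g\mathbb E(\mu_g/2-\theta_g)_+\le m\exp(-e^{2\underline T}/8)=\lambda\exp(\overline T-e^{2\underline T}/8)\le\lambda. \tag{7}$$
Therefore
$$\mathbb E[u]+\tfrac12\mathbb E[\mu\cdot r(\theta)]\le D+\lambda. \tag{8}$$
In particular, $\mathbb E[\mu\cdot r(\theta)]\le\lambda J$. By Markov's inequality, the chosen entry lies outside $M_j$ with probability at most $Je^{-j}$. This is less than one for $j\ge j_0$, so these $M_j$ are nonempty.

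Write $\theta=\mu+AX$, with $A=\Sigma^{1/2}$ and $X$ standard normal in $\mathbb R^d$. Define the finite convex functions
$$U_j(x):=\sup_{(q,p)\in M_j}\big[(\mu+Ax)\cdot q-p\big].$$
They are nondecreasing in $j$. Also $U_J\ge0$, and $U_J(X)=u(\theta)$ by incentive compatibility and individual rationality. Hence the set $B_j:=\{x:U_j(x)<U_J(x)\}$ satisfies $\mathbb P(X\in B_j)\le Je^{-j}$.

**Step 2: They remain rare after a shift.** Let $|x|\le b_j$. The likelihood ratio of $x+X$ to $X$ at a point $y$ is $\exp(x\cdot y-|x|^2/2)$. On the set $\{y:x\cdot(y-x)\le c_0|x|\}$, this ratio is at most
$$\exp\big((b_j+c_0)^2/2\big)=e^j/(8J^2).$$
The vector $x+X$ falls outside that set with probability at most $e^{-c_0^2/2}=1/(8J)$. Hence
$$\mathbb P(x+X\in B_j)\le\frac1{8J}+\frac{e^j}{8J^2}\,Je^{-j}=\frac1{4J}. \tag{9}$$

**Step 3: Smoothing by quantiles.** Let $\alpha_j:=\frac12-\frac j{4J}\in[\frac14,\frac12]$ and
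$$F_j(x):=\min\{s:\ \mathbb P(U_j(x+X)\le s)\ge\alpha_j\}.$$
These finite functions have four properties.

*(a) $F_j$ is convex.* The set $\{(x,s,y):U_j(x+y)\le s\}$ is convex. By (P), the function $(x,s)\mapsto\mathbb P(U_j(x+X)\le s)$ is log-concave. The epigraph of $F_j$ is one of its superlevel sets.

*(b) Every subgradient of $F_j$ lies in $AQ_j$.* For all $y$ and $v$,
$$U_j(y+v)\le U_j(y)+\max_{q\in Q_j}Aq\cdot v.$$
The same inequality follows for $F_j$. So every subgradient $\xi$ satisfies $\xi\cdot v\le\max_{q\in Q_j}Aq\cdot v$ for all $v$. Since $AQ_j$ is compact and convex, it contains $\xi$.

*(c) $F_j(x)\ge F_{j+1}(x)$ if $|x|\le b_j$, and for all $x$ if $M_j=M_{j+1}$.* Outside $B_j$ we have $U_j=U_{j+1}$. So for $|x|\le b_j$, (9) gives
$$\mathbb P\big(U_{j+1}(x+X)\le F_j(x)\big)\ge\alpha_j-\tfrac1{4J}=\alpha_{j+1}.$$
The second claim holds because $\alpha_j>\alpha_{j+1}$.

*(d) $F_J\ge0$ and $F_{j_0}(0)\le D+3\lambda$.* The first claim follows from $U_J\ge0$. By (1),
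$$\sigma(\mathbf 1-q)\le\lambda e^{j_0-\underline T}\le\lambda/\overline T\quad\text{for all }q\in Q_{j_0}. \tag{10}$$
Thus $|Aq|=\sigma(q)\le2\lambda$ on $Q_{j_0}$, and $U_{j_0}$ is $2\lambda$-Lipschitz. By (V) and (8),
$$F_{j_0}(0)\le\mathbb E\,U_{j_0}(X)+2\lambda\le\mathbb E[u]+2\lambda\le D+3\lambda.$$

**Step 4: Extracting the lotteries.** By downward induction on $j$, we find $q_j\in Q_j$ such that
$$F_j(x)\ge h_j+Aq_j\cdot x\ \text{ for all }x,\qquad\text{where } h_j:=\sum_{i=j}^{J-1}b_i\sigma(q_i-q_{i+1}). \tag{11}$$
By (d), this holds for $j=J$ with $q_J=\mathbf 0$. Suppose it holds for $j+1$. If $M_j=M_{j+1}$, take $q_j=q_{j+1}$ and use (c).

Otherwise, let $x^*$ minimize $F_j(x)-Aq_{j+1}\cdot x$ over the ball $|x|\le b_j$. By (a), (b) and the optimality condition for convex minimization, $F_j$ has a subgradient $Aq_j$ at $x^*$, with $q_j\in Q_j$, such that
$$A(q_j-q_{j+1})\cdot(x-x^*)\ge0\quad\text{whenever }|x|\le b_j.$$
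This says that $A(q_j-q_{j+1})\cdot x^*=-b_j\sigma(q_j-q_{j+1})$. Applying (c) and the induction hypothesis at $x^*$, we obtain for every $x$
$$F_j(x)\ge F_j(x^*)+Aq_j\cdot(x-x^*)\ge h_{j+1}+A(q_{j+1}-q_j)\cdot x^*+Aq_j\cdot x=h_j+Aq_j\cdot x.$$
This proves (11). Taking $j=j_0$ and $x=0$, and using (d), gives (6). ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Lower bound on the gap.** Take a mechanism of size at most $k$ with gap $D$. If $D>\lambda\sqrt{2\overline T}$, then $D>\Gamma_k$ by (2). Otherwise, apply Proposition A.1 and put $r_j=\mathbf 1-q_j$. Since $q_{j+1}\in Q_{j+1}$, we have $L(r_{j+1})\le\max\{\underline T,j+1\}$. By (5) and (6),
$$D+3\lambda\ge(1-o(1))\sum_{j=j_0}^{J-1}\sqrt{2L(r_{j+1})}\,\sigma(r_{j+1}-r_j).$$

Delete consecutive repetitions from the sequence $(r_j)$. The sets $M_j$ are nested nonempty subsets of a menu with at most $k+1$ elements, so at most $k$ steps remain. At least one remains, because $\mu\cdot r_{j_0}<m$ and $r_J=\mathbf 1$.

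Now replace the first point by $\mathbf 0$. By (10), this adds at most $\sqrt{2\overline T}\,\lambda/\overline T\le\lambda$ to the sum, and the result is a path. Hence
$$D\ge(1-o(1))(\Gamma_k-\lambda)-3\lambda=(1-o(1))\Gamma_k.$$

**Upper bound on the gap.** Take a path with at most $k$ steps and apply Lemma A.1 with $\psi=\lceil\cdot\rceil$. The new path has at most $\min\{k,\overline T\}$ steps, and its length is larger by a factor of at most $\sqrt{1+1/\underline T}$.

Apply Lemma A.2 with $t_i^2=2L(r_i)+2\ln\overline T$. Then $e^{-t_i^2/2}\mu\cdot r_i\le\lambda/\overline T$ for each $i$. Taking the infimum over paths,
$$\Delta_k\le\sqrt{\big(1+1/\underline T\big)\big(1+(\ln\overline T)/\underline T\big)}\;\Gamma_k+\lambda=(1+o(1))\Gamma_k.$$
For $k=1$ this bounds $\Delta^{\rm bd}$, and $\Delta^{\rm bd}\ge\Delta_1$. Theorem 1 follows. ∎

**Proof of Corollary 1.** Let $\psi$ round up to the grid $\{\underline T(\overline T/\underline T)^{i/k}:i=1,\dots,k\}$. Then $\psi$ takes at most $k$ values and $\psi(T)\le(\overline T/\underline T)^{1/k}T$. Lemma A.1 gives $\Gamma_k\le(\overline T/\underline T)^{1/(2k)}\Gamma$. Now apply Theorem 1. ∎

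### A.4 Proofs of Theorem 3 and Corollary 2

#### A.4.1 Preliminaries

Let $a_l=\sigma(y_l)$. The function $\hat V$ is piecewise linear. Denote its breakpoints by $0=S_0<\dots<S_N=\overline T$ and its slopes by $\beta_1^2>\dots>\beta_N^2$, where $\beta_i\ge0$. Put $\beta_{N+1}=0$. Interior breakpoints are among the $\tau_l$, and $\hat V(S_i)=V(S_i)$ for all $i$.

*Block $i$* consists of the components with $S_{i-1}<\tau_l\le S_i$. Let $Y_i$ be their sum. Then $\sum_iY_i=\mathbf 1$ and
$$\sigma(Y_i)^2=\lambda^2\beta_i^2(S_i-S_{i-1}),\qquad \frac{\mathcal G}{\sqrt2\,\lambda}=\sum_i\beta_i(S_i-S_{i-1})=\sum_i(\beta_i-\beta_{i+1})S_i. \tag{12}$$

**Lemma A.3.** *We have*
$$\mathcal G=\max\Big\{\sum_la_lx_l:\ \sum_{l:\,\tau_l\le T}x_l^2\le2T\text{ for all }T\ge0\Big\}.$$

*Proof.* For feasible $x$, let $\chi_i$ be the sum of $x_l^2/2$ over block $i$. By Cauchy–Schwarz and the inequality of arithmetic and geometric means,
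$$\sum_la_lx_l\le\frac\lambda{\sqrt2}\sum_i\beta_i\big(S_i-S_{i-1}+\chi_i\big).$$
Since $\sum_{h\le i}\chi_h\le S_i$, summation by parts gives $\sum_i\beta_i\chi_i\le\sum_i(\beta_i-\beta_{i+1})S_i$. By (12), the objective is at most $\mathcal G$.

Conversely, on block $i$ set $x_l=\sqrt2a_l/(\lambda\beta_i)$, or $x_l=0$ if $\beta_i=0$. The objective then equals $\mathcal G$. For $T\in(S_{i-1},S_i]$ with $\beta_i>0$, the inequality $V\le\hat V$ gives
$$\sum_{\tau_l\le T}x_l^2=2S_{i-1}+2\,\frac{V(T)-V(S_{i-1})}{\beta_i^2}\le2T.$$
A block with $\beta_i=0$ adds nothing to this sum, so $x$ is feasible. ∎

Round each $\tau_l$ up to $\min\{\lceil\tau_l\rceil,\overline T\}$. By Lemma A.3, this changes $\mathcal G$ by a factor of at most $\sqrt{1+1/\underline T}$. Then merge components of equal level, which leaves $V$ unchanged. For the rest of the proof of Theorem 3, all notation refers to these modified components. There are at most $\overline T$ components and at most $\overline T$ blocks.

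For a constant $C$ independent of $n$, and all $l$ and $g$,
$$\sum_{g'}\mu_{g'}|y_{l,g'}|\le C\lambda e^{\tau_l},\qquad |(\Sigma y_l)_g|\le C\lambda e^{-\tau_l}\mu_g. \tag{13}$$
We verify this in each case. The first inequality is immediate if $\tau_l=\overline T$, since then $\lambda e^{\tau_l}=m$.

*Independent goods.* If $\tau_l<\overline T$, each good in component $l$ has $\mu_g\le e^{\tau_l}\sigma_g^2/\lambda$. Summing gives the first inequality with $C=1$. Since $\lambda\ge\sigma_g$, no level was truncated from below. Hence each good in component $l$ has $\sigma_g^2\le\lambda e^{1-\tau_l}\mu_g$, which gives the second.

*Fixed catalog.* It suffices to treat one eigenvector. If $\tau_l<\overline T$, then $|y_l|=a_l/s_l\le\lambda e^{\tau_l}$. Also $s_l\le\sqrt{\operatorname{tr}\Sigma}=O(e^{-\underline T})$, so truncation and rounding raise the level by at most $O(1)$. Thus $|\Sigma y_l|=a_ls_l=O(\lambda e^{-\tau_l})$.

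#### A.4.2 Lower bound in both cases

Take the maximizer $x$ from Lemma A.3, which satisfies $0\le x_l\le\sqrt{2\overline T}$. Discard the components with $a_l<\lambda/\overline T^2$. This lowers $\sum_la_lx_l$ by at most $\lambda$. Summing over the remaining components, define
$$z(T):=\sum_{\tau_l\le T}\frac{x_l}{a_l}\,\Sigma y_l .$$
The components are uncorrelated, so Cauchy–Schwarz gives $v\cdot z(T)\le\sqrt{2T}\,\sigma(v)$ for every $v$. Also $\mathbf 1\cdot z(T)\ge\mathcal G-\lambda$ for $T\ge\overline T$.

Consider any path. By Lemma A.1, at the cost of a factor $1+o(1)$, we may assume that its levels increase. Put $z_i=z\big(L(r_i)+4\ln\overline T\big)$. Then $1+o(1)$ times its length is at least
$$\sum_{i=1}^kz_i\cdot(r_i-r_{i-1})=z_k\cdot\mathbf 1-\sum_{i=1}^{k-1}(z_{i+1}-z_i)\cdot r_i .$$
Each component appears in at most one difference $z_{i+1}-z_i$, and in that case $\tau_l>L(r_i)+4\ln\overline T$. By (13), its contribution to the last sum is at most
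$$\frac{\sqrt{2\overline T}\;\overline T^2}{\lambda}\cdot C\lambda e^{-\tau_l}\cdot\lambda e^{L(r_i)}\le\sqrt2\,C\lambda\,\overline T^{-3/2}.$$
These contributions add up to $o(\lambda)$. Hence $\mathcal G\le(1+o(1))\Gamma$, and by Theorem 1, $\mathcal G\le(1+o(1))\Delta^{\rm SB}$.

#### A.4.3 Upper bound for independent goods

Here the $Y_i$ are indicator vectors of disjoint sets of goods, ordered by decreasing $\sigma_g^2/\mu_g$. Let
$$\omega:=\sqrt{1+2(\ln\overline T)/\underline T},\qquad\pi_h:=\omega\sqrt2\,\lambda\beta_h(S_h-S_{h-1}).$$
For $i=0,\dots,N$, offer the bundle $\sum_{h>i}Y_h$ at price $p_i=\sum_{h>i}(\mu\cdot Y_h-\pi_h)$. Break ties toward the smallest index. By (12), $p_0=m-\omega\mathcal G$.

Let $\xi_h=(\theta-\mu)\cdot Y_h+\pi_h$ be the buyer's net value of block $h$. If he chooses $i\ge1$, then $\sum_{h=h'}^i\xi_h<0$ for every $1\le h'\le i$. If $\beta_i=0$, this has probability zero, because $\xi_i=0$ almost surely.

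Otherwise, the weights $1/\beta_h$ for $h\le i$ are positive and increasing. So $\sum_{h\le i}\xi_h/\beta_h$ is a positive combination of those sums, and must be negative. By (12), this variable is normal with mean $\omega\sqrt2\lambda S_i$ and variance $\lambda^2S_i$. Since $S_i\ge\underline T$, entry $i$ is chosen with probability at most
$$e^{-\omega^2S_i}\le e^{-S_i}/\overline T^2.$$
By (13) with $C=1$, we have $p_0-p_i\le\overline T\lambda e^{S_i}$. Summing over $i$ gives $\Delta^{\rm nest}\le\omega\mathcal G+\lambda$. Together with Appendix A.4.2, this proves (4) for independent goods, and part 2.

#### A.4.4 Upper bound for a fixed catalog

Set $r_0=\mathbf 0$, $r_N=\mathbf 1$ and
$$r_i=\sum_{h\le i}\big(1-\beta_{i+1}/\beta_h\big)Y_h\quad\text{for }0<i<N.$$
If $\beta_i>0$, then $r_i-r_{i-1}=(\beta_i-\beta_{i+1})\sum_{h\le i}Y_h/\beta_h$. If $\beta_N=0$, the last step is $Y_N$, which has zero variance. In all cases, (12) gives $\sigma(r_i-r_{i-1})=(\beta_i-\beta_{i+1})\lambda\sqrt{S_i}$. Therefore
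$$\sum_i\sqrt{2S_i}\,\sigma(r_i-r_{i-1})=\mathcal G. \tag{14}$$

These points may lie outside $[0,1]^d$, so we adjust them. Let $I$ be the number of indices $i\ge1$ with $S_i\le\overline T-\ln\overline T$. Some component has a level above this threshold, since otherwise (13) would give $m\le Cdm/\overline T$. Hence $I\le d-1$.

For $1\le i\le I$, (13) implies
$$\eta_i:=\max_g|r_{i,g}|=O(\lambda e^{S_i})=O(1/\overline T).$$
So $\tilde r_i:=r_i+\eta_i\mathbf 1$ lies in $[0,1]^d$, and $L(\tilde r_i)\le S_i+O(1)$.

The path $\mathbf 0,\tilde r_1,\dots,\tilde r_I,\mathbf 1$ has at most $d$ steps. The shifts by $\eta_i\mathbf 1$ contribute $O(\lambda\overline T^{-1/2})$ to its length. Its last step replaces the steps $i>I$, for which $\overline T\le(1+o(1))S_i$. By (14) and the triangle inequality, $\Gamma_d\le(1+o(1))\mathcal G+o(\lambda)$. Theorem 1 and Appendix A.4.2 now give $\Delta_d\sim\Delta^{\rm SB}\sim\mathcal G$.

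#### A.4.5 Deterministic mechanisms for a fixed catalog

There is a constant $C'\ge0$ such that every deterministic allocation $q\ne\mathbf 1$ has $\mu\cdot(\mathbf 1-q)\ge e^{-C'}m$. Let $j_1$ be the largest integer strictly below $\overline T-C'$. Then $j_0\le j_1<J$.

For a deterministic mechanism with gap $D\le\lambda\sqrt{2\overline T}$, we have $Q_{j_1}=\{\mathbf 1\}$. The $b_j$ are positive and increasing, so (6), the triangle inequality and (5) give
$$D\ge b_{j_1}\lambda-3\lambda\ge(1-o(1))\lambda\sqrt{2\overline T}.$$
Since $\Delta^{\rm mix}\le\Delta^{\rm bd}$, it follows that $\Delta^{\rm mix}\sim\Delta^{\rm bd}$. This completes the proof of Theorem 3. ∎

#### A.4.6 Proof of Corollary 2

Return to the unrounded levels. The function $f(s)=\overline T\,\hat V'(s\overline T)$ is a nonincreasing probability density on $[0,1]$. By Theorems 1 and 3, $\Delta^{\rm SB}/\Delta^{\rm bd}\sim\int_0^1\sqrt f$.

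Because $T/\overline T+\kappa$ is a concave majorant of $V$,
$$\int_0^1(f-1)_+=\max_T\big(\hat V(T)-T/\overline T\big)=\kappa.$$
Thus $\int\min\{f,1\}=1-\kappa$ and $\int\max\{f,1\}=1+\kappa$. Finally,
$$\min\{f,1\}\le\sqrt f=\sqrt{\min\{f,1\}\max\{f,1\}},$$
and Cauchy–Schwarz gives $1-\kappa\le\int\sqrt f\le\sqrt{1-\kappa^2}$. ∎

### A.5 Proof of Theorem 2

**Part 1.** Consider Example 1, with $c$ either constant or equal to $\ln n$. Under the posterior, $\theta_1$ and $(1-\eta)\theta_1+\theta_2$ are independent, with variances $n^{-1}$ and $n^{-\rho}$. Hence $\lambda^2=(1+c^2)n^{-\rho}$, $\underline T\sim\frac12\ln n$ and $\overline T\sim\frac\rho2\ln n$. Assumption 1 holds. Moreover,
$$\det\Sigma=n^{-1-\rho},\qquad n\Sigma\to\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The eigenvalues are therefore asymptotic to $2/n$ and $n^{-\rho}/2$, and the second eigenvector tends to $(1,1)/\sqrt2$. It follows that $a_2\sim n^{-\rho/2}$ and $a_1\sim c\,n^{-\rho/2}$, with $2\tau_1\sim\ln n$ and $2\tau_2\sim\rho\ln n$.

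Since $c^2/(1+c^2)>1/\rho$, both constraints in Lemma A.3 bind, and
$$\mathcal G=a_1\sqrt{2\tau_1}+a_2\sqrt{2(\tau_2-\tau_1)}.$$
Theorems 1 and 3 give (3). With $c=\ln n$, the ratio of the two expressions in (3) tends to $\sqrt\rho$.

**Part 2.** Let $d=k+1$, $\mu=\mathbf 1$ and $K=\rho^{1/k}$. For $l=1,\dots,d$, set
$$T_l=K^{l-1}\ln n,\qquad s_l=e^{-T_l},\qquad a_l=w/\sqrt{T_l},$$
where $w>0$ solves $\sum_l(a_l/s_l)^2=d$. Since $|\mathbf 1|^2=d$, there is an orthonormal basis with $\mathbf 1\cdot e_l=a_l/s_l$. Let $\Sigma=\sum_ls_l^2e_le_l^\top$.

Then $\lambda^2=\sum_la_l^2$, and every $a_l$ has the same order as $\lambda$ and $s_d$. Hence $\underline T=T_1+O(1)$, $\overline T=T_d+O(1)$ and $\tau_l=T_l+O(1)$. So Assumption 1 holds and $\overline T/\underline T\to\rho$. By Theorem 3 and Lemma A.3,
$$\Delta^{\rm SB}\le(1+o(1))\sum_la_l\sqrt{2T_l}=(1+o(1))\sqrt2\,(k+1)\,w. \tag{15}$$

Fix $\delta\in(0,1)$ and take a path with at most $k$ steps. Consider the $k$ disjoint intervals
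$$\big[(1-\delta)T_l,\ (1-\delta)T_{l+1}\big),\qquad l=1,\dots,k.$$
The final point's level $\overline T$ lies above all of them, and there are at most $k-1$ intermediate points. So some interval $l$ contains no level $L(r_i)$ with $i\ge1$.

Let $i\ge1$ be the last index with $L(r_i)<(1-\delta)T_l$, or let $i=0$ if there is none. All later points have level at least $(1-\delta)T_{l+1}$. Moreover,
$$\sigma(\mathbf 1-r_i)\ge s_l\,|e_l\cdot(\mathbf 1-r_i)|\ge a_l-s_l\,\mu\cdot r_i\ge a_l-\lambda e^{-\delta T_l}=(1-o(1))a_l .$$
By the triangle inequality, the path has length at least
$$(1-o(1))\,a_l\sqrt{2(1-\delta)T_{l+1}}=(1-o(1))\sqrt{2(1-\delta)K}\;w.$$
Theorem 1 and (15) give $\liminf\Delta_k/\Delta^{\rm SB}\ge\sqrt{(1-\delta)K}/(k+1)$. Letting $\delta\to0$ completes the proof. ∎
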